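# How Powerful Are Token-Generating Transformers Without Dead Space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts argued that a Turing complete decoder-only transformer needs more dimensions than its compressed word embedding. We study decoders with no dimension to spare. They generate discrete tokens greedily and have rational weights, dot-product hardmax attention, and no positional encoding or normalization. We prove that two tokens, one dimension, one layer and one head can simulate any counter machine, given an exponentially long prompt, a stop string and a fixed rule for decoding ties. We then find the exact power of one-layer, one-dimensional decoders on unencoded unary prompts. Up to finitely many exceptions, they recognize precisely the recursively enumerable unions of residue classes modulo powers of a single integer. They therefore cannot recognize the squares or the primes. Yet they recognize every recursively enumerable set once an arbitrarily small fraction of prompts is left unused. With a second dimension or a second layer, no unary prompts need be left unused.

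## I. Introduction

Roberts [1] simulates recurrent networks by a one-layer, one-head decoder of dimension $2d_{embed}+3$. He argues that some of this *dead space* is unavoidable, because the feed forward network (FFN) must see a symbol and a machine state together. His extreme example is an embedding that consists of one incompressible bit.

We ask how far the dimension can fall when only a token is fed back. For the model of Section III, which has rational weights, hardmax attention and no positional encoding:

1. We show that the one-bit example is universal on encoded prompts, using a stop string and exact ties. Vocabulary size, dimension, depth and head count are all minimal at once.
2. We characterize the unary languages recognized with one layer and one dimension. The lower bound holds for every vocabulary and any number of heads.
3. We show that in this setting an arbitrarily small density of unused prompts restores Turing completeness, while density zero does not.
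4. We show that a second dimension gives every permutation-invariant recursively enumerable (r.e.) language. A second layer in dimension one gives every unary r.e. language.

## II. Background

### A. Disambiguating Turing Completeness

A model is *universal* if it simulates any machine after a computable encoding of the input. A stronger demand is that it recognize every r.e. language from the unencoded input. Two-counter machines meet the first demand [10] and fail the second [12], [13]. The role of dead space depends on which is meant.

### B. Related Theoretical Work

The constructions in [1]–[4] feed back vectors. Those in [5]–[8] feed back tokens, as ours do.

The closest work is by Jiang et al. [7] and Sun [8]. Jiang et al. store counters in token counts and recognize all permutation-invariant r.e. languages without positional encoding. Sun simulates a machine with $l$ labels and $k$ counters by one layer with one averaging head, using dimension $2l+2k+3$ and $2+l(2k+2)$ tokens. We borrow from these papers the use of counts as memory and of the last token as control state. Magen, Joshi and Vardi [9] simulate circuits with one neuron and binary tokens, but their dimension grows with the circuit. We know of no earlier optimal vocabulary or dimension for token feedback, and of no exact characterization in dimension one.

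Storing counters as prime exponents is due to Minsky [10], and programming with fractions to Conway [11]. Our lower bound follows the idea of Schroeppel [12] and of Ibarra and Trân [13], who pump two-counter computations along arithmetic progressions.

### C. Conventions

We keep the two conventions of [1]: input and output embeddings coincide, and the FFN reads only the residual vector. The embedding has the same dimension as the model.

## III. Definitions & Approach

### A. Architecture

A decoder has a finite ordered vocabulary and an injective embedding $e$ into $\mathbb Q^d$. On the context $\sigma_1\cdots\sigma_t$, the first layer receives $\mathbf y_i=e(\sigma_i)$.

A head has rational affine maps $Q,K,V$. At position $i$ it returns the average of $V\mathbf y_j$ over those $j\le i$ that maximize $\langle Q\mathbf y_i,K\mathbf y_j\rangle$. It is *uniform* if $Q=0$, in which case hardmax and softmax agree. A layer computes

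$$\mathbf r_i=\mathbf y_i+(\text{sum of head outputs}),\qquad \mathbf z_i=\mathbf r_i+O(\mathbf r_i),$$

where $O$ is a rational ReLU network with one hidden layer. The $\mathbf z_i$ are the inputs to the next layer, if any.

The next token is the one whose embedding is nearest to the final $\mathbf z_t$, with ties going to the earlier token. This is greedy decoding with logits $\langle e(\sigma),\mathbf z_t\rangle-|e(\sigma)|^2/2$. A word $w$ is *accepted* if the response to the prompt $w\dashv$ contains the token $\mathsf{stop}$.

### B. Results

**Theorem 1 (Two tokens).** *For every counter machine one can construct integers $C,G,q,M$ and a one-layer decoder with $d=1$, one uniform head, and vocabulary $\{a,b\}$, where $e(a)=-1$, $e(b)=1$ and ties go to $b$, such that the following holds. For $y=(CG^n-q)/M$, the response to $a^{y-1}b^{y}$ contains $aba$ if and only if the machine halts on input $n$.*

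Call $A\subseteq\mathbb N$ *residue-enumerable* if there are $m\ge2$ and an r.e. set $W\subseteq\mathbb N^2$ such that $A$ differs in finitely many elements from

$$\{n:\ n\equiv u \pmod{m^k}\text{ for some }(u,k)\in W\}.$$

**Theorem 2 (Dimension one).** *A one-layer decoder with $d=1$ recognizes $\{a^n:n\in A\}$ if and only if $A$ is residue-enumerable. Necessity holds for any number of heads. Sufficiency needs one uniform head and no decoding ties.*

**Theorem 3 (A second dimension or layer).**

*(a) For each $d\ge2$, one-layer decoders recognize exactly the permutation-invariant r.e. languages. One head suffices.*

*(b) Two-layer decoders with $d=1$ and one uniform head per layer recognize every unary r.e. language.*

### C. Proof Approach

In dimension one, a decoder is a finite control that compares the sum of the embeddings with rational multiples of the context length. We show what this mechanism can simulate and then show that its runs can be pumped. Supporting theorems follow the proofs that use them.

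We write $v_p$ for the $p$-adic valuation and $\varphi$ for Euler's function. We use Dirichlet's theorem on primes in progressions, Kleene's recursion theorem, and the fact that a fixed number of counters suffices to compute every partial computable function [10].

## IV. Counter Machine Simulation with Two Tokens

### A. Proof of Theorem 1

**The decoder.** Let $F$ be a finite set of rationals greater than $1$, and let $\Lambda>\max F$ be an integer. Let $x$ and $y$ count the $a$'s and $b$'s in the context. The decoder follows this rule:

- After $a$, emit $b$ exactly when $x/y\in F$ or $x/y\ge3\Lambda$.
- After $b$, emit $b$ exactly when $1\le x/y\le\Lambda$.

A uniform head gives $r=e(\sigma_t)+\frac{y-x}{2(x+y)}$, which determines both $\sigma_t$ and $x/y$. The values of $r$ that call for $b$ form a finite union of rational points and closed rational intervals. Choose the FFN so that the continuous piecewise affine function $z(r)$ is nonnegative exactly there.

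Call a context *checkpoint $y$* if it ends in $b$ and $x=y-1\ge1$. From there the decoder emits $a$'s until $x=\alpha y$, where $\alpha$ is the least member of $F$ with $\alpha y\in\mathbb Z$. It then emits at least two $b$'s and reaches checkpoint $\alpha y+1$.

If no such $\alpha$ exists, it continues to $x=3\Lambda y$, emits one $b$, and then emits $a$. So $aba$ appears exactly when the iteration

$$y\mapsto\alpha y+1,\qquad \alpha=\min\{\alpha'\in F:\alpha'y\in\mathbb Z\}\tag{1}$$

gets stuck. It remains to program (1).

**The program.** Write the machine as a graph whose nodes are labeled $\mathsf{inc}\,j$, $\mathsf{dec}\,j$ or $\mathsf{skip}$, starting at a $\mathsf{skip}$ node with the input in counter $1$. A $\mathsf{dec}\,j$ node has two successors. One is a $\mathsf{skip}$ node, taken if the counter is still nonnegative. The other is an $\mathsf{inc}\,j$ node, taken if the counter has become $-1$. Every other node has one successor, or none if it halts.

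Replace each node $I$ by a path of *states* $I^1\to I^2\to I^3$, with an edge from $I^3$ to the first state of each successor. The *suppliers* of $I^1,I^2,I^3$ are $I^3,I^1,I^2$ respectively. The supplier of $s$ is neither $s$ nor a successor of $s$.

Give counter $j$ its own odd prime $p_j$. Take the tag primes $g_s$ and the integers $q_s,h_s,M$ from Theorem 4, and put

$$F=\{h_{s'}/q_s:\ s\to s'\}.$$

In state $s$, let $Z=My+q_s$. For $\alpha=h_{s'}/q_s$ we have

$$M(\alpha y+1)+q_{s'}=\alpha Z.\tag{2}$$

Thus a step of (1) along this edge multiplies $Z$ by $\alpha$. Since $M$ is coprime to $q_s$, the number $\alpha y$ is an integer exactly when $\alpha Z$ is.

Suppose every tag divides $Z$. For $u\ne s$ we have $g_u\nmid q_s$, hence $g_u\nmid y$. By Theorem 4(c), every edge leaving $u$ has $g_u$ in its reduced denominator. So only edges leaving $s$ can apply.

If $q_s=g_s$, the edge leaving $s$ applies whenever there is one. If $q_s=p_jg_s$, the edge to the $\mathsf{skip}$ node applies exactly when $p_j\mid Z$. The edge to the $\mathsf{inc}\,j$ node always applies, but its fraction is larger by Theorem 4(d).

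We maintain the following invariant. On entry to node $I$, we have $Z=h_{I^1}X$ for a rational $X$ such that $v_{g_s}(X)\ge2$ for all $s$, and $v_{p_j}(X)$ equals counter $j$. At the three states of $I$, the values of $Z$ are

$$h_{I^1}X,\qquad \frac{h_{I^1}h_{I^2}}{q_{I^1}}X,\qquad\frac{h_{I^1}h_{I^2}h_{I^3}}{q_{I^1}q_{I^2}}X .$$

Each is divisible by every tag. At a $\mathsf{dec}\,j$ node, the third is divisible by $p_j$ exactly when counter $j$ is positive, so the correct edge is taken.

Leaving $I$ multiplies $X$ by $\prod_{i=1}^3h_{I^i}/q_{I^i}$. By Theorem 4(b) and (c), this performs the instruction and lowers no tag valuation. Hence (1) gets stuck exactly when the machine halts.

Finally, choose $G>0$ congruent to $1$ modulo $M$, to $p_1$ modulo $p_1^2$, and to $1$ modulo every other $p_j$. Start in the initial state $s_0$ with

$$X=\Big(\prod_sg_s\Big)^{2\varphi(M)}G^n.$$

Then $X>1$ and $X\equiv1\pmod M$. So $y=(h_{s_0}X-q_{s_0})/M$ is an integer of the stated form, and $y\ge2$. ∎

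### B. Theorems

**Theorem 4 (Choice of tags).** *There are distinct primes $g_s$, different from all $p_j$, and an integer $M$ with the following properties. Put $q_s=p_jg_s$ if $s$ is the third state of a $\mathsf{dec}\,j$ node, and $q_s=g_s$ otherwise. Put $h_s=M+q_s$.*

*(a) $M$ exceeds every $q_s$ and is coprime to every $g_s$ and $p_j$.*

*(b) $v_{p_j}(h_s)$ is $1$ if $s$ is the first state of an $\mathsf{inc}\,j$ node, and $0$ otherwise.*

*(c) $g_s\mid h_u$ exactly when $u$ is the supplier of $s$.*

*(d) First states of $\mathsf{inc}$ nodes have larger $q_s$ than all other states.*

*Proof.* Choose the tags one at a time, leaving the first states of $\mathsf{inc}$ nodes until last. Make $g_s$ larger than all $p_j$, all earlier $q_u$, and the number of states. Also require:

- $q_s\equiv p_j-1\pmod{p_j^2}$ if $s$ is the first state of an $\mathsf{inc}\,j$ node;
- $q_s\equiv1\pmod{p_j}$ for every other $j$ with $p_j\nmid q_s$;
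- modulo each earlier tag, $q_s$ differs from every earlier $q_u$.

These conditions can be met by fixing invertible classes for $g_s$ to coprime moduli, so Dirichlet's theorem supplies $g_s$. In the end the $q_u$ are pairwise distinct modulo every tag, and (d) holds.

Take $M$ large, with $M\equiv1\pmod{p_j^2}$ for all $j$, and $M\equiv-q_u\pmod{g_s}$ whenever $u$ supplies $s$. Distinctness gives (a) and (c). In the first case of (b), $h_s\equiv p_j\pmod{p_j^2}$. In the other, $h_s\equiv1$ or $2\pmod{p_j}$. ∎

## V. The Exact Power of Dimension One

### A. Proof of Theorem 2

**Necessity.** Take $m$ and $n_0$ from Theorem 5. Let $W$ contain the pairs $(n,T)$ such that $n\ge n_0$ and $a^n$ is accepted at context length $T$. This set is r.e. Since $m^T>n$, the class of $n$ modulo $m^T$ is $\{n+jm^T:j\ge0\}$, which lies in $A$ by Theorem 5. The union of these classes is therefore $A\cap[n_0,\infty)$.

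**Sufficiency.** Fix $m$ and $W$. By Theorems 7 and 8, it suffices to write a program for one register $N$, initially $n+1$. Its instructions are

$$N\leftarrow\alpha(N+i)-i,\qquad 0\le i\le m,\quad \alpha\in\mathbb Q,\quad\alpha\ge2m+7,\tag{3}$$

and they may be used when the result is an integer. After the first instruction, the program may branch on $N$ modulo any fixed integer.

*Several machines in one register.* Let $k_0$ be the constant of Theorem 9. Choose distinct primes $p_{ij}>2m+7$ for $1\le i\le m$ and $1\le j\le k_0$. Put

$$\Pi=\prod_{i,j}p_{ij},\qquad\Pi_i=\Pi\Big/\prod_jp_{ij},\qquad b_{ij}=p_{ij}^{\varphi(\Pi)}.$$

Then $b_{ij}\equiv1\pmod{\Pi_i}$. Choose an integer $J\ge(2m+7)\prod_{i,j}b_{ij}$ with $J\equiv1\pmod m$ and $J\equiv1+\Pi\pmod{\Pi^2}$. For every $E\ge1$, the order of $J$ modulo $\Pi_i^E$ is $\Pi_i^{E-1}$. So $J$ generates the group of residues modulo $\Pi_i^E$ that are congruent to $1$ modulo $\Pi_i$.

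The first instruction is $N\leftarrow\Pi N$. From then on the register is shared by $m$ *parties*. Counter $j$ of party $i$ is $v_{p_{ij}}(N+i)/\varphi(\Pi)$, which is initially zero.

Party $i$ changes its counters by $\epsilon_j\in\{-1,0,1\}$ using (3) with offset $i$ and $\alpha=J\prod_jb_{ij}^{\epsilon_j}$. Its zero tests are residue tests. Each party can thus run a counter machine, though doing so disturbs the other parties.

*Rounds.* At the start of a round, every party has counters $(c,0,\dots,0)$, where $c=0$ in the first round. The *digit* of the round is the unique $\omega\in\{1,\dots,m\}$ with $m\mid N+\omega$. Put $c'=mc+\omega$, so that $c'$ encodes all digits so far.

The parties take turns, with party $\omega$ first and the others in increasing order. Party $\omega$ opens its turn by applying (3) with offset $\omega$ and multiplier $\gamma=(m+\Pi)/m$. For the other parties put $\gamma=1$ and omit this instruction.

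Party $i$ then runs a machine that replaces $c$ by $c'$ and leaves its other counters empty. If this takes $k$ steps, the whole turn multiplies $N+i$ by

$$\rho=\gamma\,b_{i1}^{c'-c}J^k .$$

We require that

$$\rho\equiv1\pmod{\Pi_i^E},\qquad E=\varphi(\Pi)c'+1 .$$

Since $\gamma b_{i1}^{c'-c}\equiv1\pmod{\Pi_i}$, this prescribes $k$ modulo $\Pi_i^{E-1}$. For fixed $i$ and $\omega$, the prescribed class is computable from $c$. Theorem 9 therefore provides the machine.

If the turn changes $N$ to $N'$, then for $l\ne i$,

$$N'+l=\rho(N+l)+(\rho-1)(i-l).$$

All the valuations $v_{p_{lj}}(N+l)$ are less than $E$, so at the end of the turn they are exactly what they were before. The next round thus starts with $(c',0,\dots,0)$ for every party.

*The digits determine the residues.* A round acts as $N\mapsto UN/m+\nu$, where $U$ is an integer coprime to $m$, and $U$ and $\nu$ depend only on $c$ and $\omega$.

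Suppose inputs $n$ and $n'$ give the same first $R$ digits. After $R$ rounds their registers differ by $U'(n-n')/m^R$, with $U'$ an integer coprime to $m$. Their next digits agree exactly when $m^{R+1}\mid n-n'$. By induction,

$$n,n'\text{ give the same first }R\text{ digits}\iff n\equiv n'\pmod{m^R}.\tag{4}$$

*Acceptance.* Let $X_\xi$ be the r.e. set of digit words with index $\xi$. In round $R$, let party 1 also raise a flag if some prefix of the word encoded by $c'$ is enumerated into $X_\xi$ within $R$ steps. This is a computable predicate of $c'$, so Theorem 9 still applies.

The resulting program $\mathcal R_\xi$ is computable from $\xi$, and all its rounds terminate. By the recursion theorem, some $\xi$ satisfies

$$X_\xi=\{\text{first }k\text{ digits of }\mathcal R_\xi\text{ on input }u:\ (u,k)\in W\}.$$

By (4), $\mathcal R_\xi$ eventually raises the flag exactly when $n\equiv u\pmod{m^k}$ for some $(u,k)\in W$. Accept when the flag is raised. Theorem 8 handles the finitely many exceptional inputs. ∎

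### B. Theorems

**Theorem 5 (Pumping).** *For every one-layer decoder with $d=1$ there are $m\ge2$ and $n_0\ge1$ with the following property. If $n\ge n_0$ and $a^n$ is accepted at context length $T$, then $a^{n+jm^T}$ is accepted for all $j\ge0$.*

*Proof.* The *state* of a context consists of its last token and its least and greatest embeddings. Its *point* is $P=(t,S)$, where $S$ is the sum of its embeddings. Its *mean* is $S/t$.

For a fixed last token, each attention score is affine in $\mathbf y_j$. So each head selects all positions, those of least embedding, or those of greatest embedding. For a fixed state, $z$ is therefore a rational piecewise affine function of the mean.

Hence there is a finite $\Theta\subset\mathbb Q$ such that the next state depends only on the state and the signs of

$$\ell_\theta(P)=S-\theta t,\qquad\theta\in\Theta .$$

We may assume that $e(a)\in\Theta$ and $|\Theta|\ge2$. Let $B$ be the number of states, and let $\delta>0$ be less than the least gap in $\Theta$ divided by $B+3$. Choose $n_0$ so that, from length $n_0$ on, one token moves the mean by at most $\delta$.

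Let $m\ge2$ be a common denominator of the finitely many ratios $(\theta'-\theta)/\ell_{\theta'}(v)$. Here $\theta,\theta'\in\Theta$, and $v$ is a sum of at most $B$ vectors $(1,e(\sigma))$ with $\ell_{\theta'}(v)\ne0$.

Compare the short run, on $a^n$, with the long run, on $a^{n+jm^T}$. A moment of the short run with point $P$ is *matched at $(\theta,k)$* if:

- its mean is within $\delta$ of $\theta\in\Theta$; and
- the long run reaches the same state with point $P+\lambda(1,\theta)$, for a nonnegative multiple $\lambda$ of $m^k$.

The end of the prompt is matched at $(e(a),T)$.

Start from a moment matched at $(\theta,k)$ with $k\ge1$. Adding $\lambda(1,\theta)$ preserves $\ell_\theta$ and moves the mean toward $\theta$. So the two runs emit the same tokens while the short run's mean lies strictly between the neighbors of $\theta$ in $\Theta$. If $\mathsf{stop}$ is emitted in this period, we are done.

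Otherwise, let $\tau$ be the first moment at which the mean reaches or passes a neighbor $\theta'$. By symmetry take $\theta'>\theta$. By the choice of $\delta$, the $B$ moments before $\tau$ come after the matched moment and have means in $(\theta,\theta')$. On that interval the next state depends only on the state. So the states at $\tau-c$ and $\tau$ agree for some $1\le c\le B$.

Put $v=P_\tau-P_{\tau-c}$. Then $\ell_{\theta'}(v)>0$. Define

$$\kappa=\lambda\,\frac{\theta'-\theta}{\ell_{\theta'}(v)},\qquad\lambda'=\lambda+\kappa c .$$

Both are nonnegative multiples of $m^{k-1}$, and

$$\lambda(1,\theta)+\kappa v=\lambda'(1,\theta').$$

For $0\le h\le\kappa$, the vector $\lambda(1,\theta)+hv$ lies in the closed cone $\ell_\theta\ge0\ge\ell_{\theta'}$, by convexity. The points $P_{\tau-c},\dots,P_{\tau-1}$ lie in the interior of that cone, so their sums with this vector do too.

The long run therefore traverses the cycle $\kappa+1$ times and reaches $P_\tau+\lambda'(1,\theta')$ in the same state. Thus $\tau$ is matched at $(\theta',k-1)$. This can happen fewer than $T$ times before the short run emits $\mathsf{stop}$, so the long run also emits it. ∎

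Call two tokens *twins* if the midpoint of their embeddings is strictly closer to them than to any other embedding.

**Theorem 6 (Branching).** *Fix an embedding and the maps $Q,K$ of a single head. Let $\mathbf p$ be the average of the embeddings it selects. For each last token, prescribe either a successor, or twins $\tau^0,\tau^1$ and a rational affine function $\ell$. Then $V$ and $O$ can be chosen so that the decoder emits the successor, or emits $\tau^1$ when $\ell(\mathbf p)>0$ and $\tau^0$ when $\ell(\mathbf p)<0$, without ties.*

*Proof.* Take a basis of rational linear functionals, each injective on the embeddings. A ReLU network in one variable can have any prescribed values and slopes near finitely many points. By summing such networks over the basis, we can make $\mathbf r+O(\mathbf r)$ equal any prescribed affine map near each $e(\sigma)$. The neighborhoods depend only on the embedding.

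Take $V=w\cdot\mathrm{id}$ with $w>0$ so small that $\mathbf r=e(\sigma)+w\mathbf p$ stays in the neighborhood of $e(\sigma)$. Then $\mathbf z$ can be any affine function of $\mathbf p$, chosen separately for each last token $\sigma$. Use the successor's embedding, or

$$\mathbf z=\tfrac12\big(e(\tau^0)+e(\tau^1)\big)+\epsilon\,\ell(\mathbf p)\big(e(\tau^1)-e(\tau^0)\big).$$

Since $\mathbf p$ is bounded, a small $\epsilon>0$ works. ∎

A *clocked machine* has finitely many states, some of them accepting. Each state $u$ has an integer $\Delta_u$, a rational $\theta_u$, and successors $u^0,u^1$. The machine starts at $(u_0,n+1,0)$. It steps from $(u,t,S)$ to $(u^o,t+1,S+\Delta_u)$, where $o=1$ if $S\ge\theta_ut$ and $o=0$ otherwise.

**Theorem 7 (Simulation of clocked machines).** *The inputs on which a clocked machine reaches an accepting state are recognized, without ties, by a one-layer decoder with $d=1$ and one uniform head.*

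*Proof.* By recording the last outcome and the parity of the step count, we may assume that $u,u^0,u^1$ are distinct. Number the states by $j(u)\ge1$. Add a dummy state numbered $0$, with one edge $\varepsilon_*$ of outcome $0$ into $u_0$. Give the edge $\varepsilon=(u,o)$ the potential

$$\pi(\varepsilon)=\eta\,(5\cdot3^{j(u)}+o).$$

Choose the rational $\eta>0$ so that all potentials are below $1/4$ and below the reciprocal of the denominator of every $\theta_u$.

Set $e(a)=0$, $e(\dashv)=\pi(\varepsilon_*)$ and $e(\mathsf{stop})=1/2$. For each pair of consecutive edges $\varepsilon=(u,o)$ and $\varepsilon'=(u',o')$, add a token with embedding

$$\Delta_{u'}+\pi(\varepsilon')-\pi(\varepsilon).$$

The two tokens extending $\varepsilon$ are $\eta$ apart. They lie within $\eta$ of the center $\Delta_{u'}+5\eta(3^{j(u')}-3^{j(u)})$. Balanced ternary expansions are unique, and $(u,u')$ determines $\varepsilon$. So these centers are at least $5\eta$ from each other and from the three special embeddings. Hence the embedding is injective and each such pair consists of twins.

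Along a run the embeddings telescope to $S+\pi(\varepsilon)$, where $\varepsilon$ is the last edge. In state $u$, the quantity $S+\pi(\varepsilon)-\theta_ut$ is positive if $S\ge\theta_ut$ and negative otherwise. Apply Theorem 6 with $\ell(p)=p-\theta_u$, and emit $\mathsf{stop}$ in accepting states. ∎

**Theorem 8 (Register programs).** *A clocked machine can execute any finite program of instructions (3), starting from $N=n+1$. After the first instruction, it can branch on $N$ modulo a fixed integer and on membership of $n$ in fixed finite sets.*

*Proof.* Put $x=t-S$ and $y=S$. A step adds $(1-\Delta,\Delta)$ to $(x,y)$, and $y\ge\alpha x$ is a permitted test. Between instructions we maintain $x=N\ge1$ and $y\le N+2m+5$. Let $Y=\alpha(N+i)$, and proceed as follows.

1. Take one step with $\Delta=1-i$. Now $x=N+i$ and $y\le Y$, because $\alpha\ge2m+7$.
2. Repeat steps with $\Delta=1$ until the test $y\ge\alpha x$ succeeds. The test precedes the update, so this ends with $y=Y+1$.
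3. Repeat steps with $\Delta=0$ until the test $y\ge x$ fails. This ends with $x=Y+3$.
4. Take one step with $\Delta=i+4$. Now $x=Y-i$ and $y=x+2i+5$.

The control tracks $y$ modulo any fixed integer, so it knows the corresponding residue of $N$ after each instruction. It identifies finitely many inputs by counting the steps of the first loop of the first instruction up to a fixed bound. ∎

In the next theorem, one step may test all counters for zero and change each by at most one.

**Theorem 9 (Prescribed running time).** *There is an absolute constant $k_0$ with the following property. From programs for total functions $f,g,h:\mathbb N\to\mathbb N$ with $h\ge1$ and a total predicate $\chi$, one can construct a $k_0$-counter machine that takes $(c,0,\dots,0)$ to $(f(c),0,\dots,0)$. Its final state shows $\chi(c)$, and its number of steps is congruent to $g(c)$ modulo $h(c)$.*

*Proof.* Write $g,h$ for $g(c),h(c)$. First compute $f(c)$, $\chi(c)$, $2h-2$ and $g+1$, and clear the work counters. A fixed number of counters suffices. One more counter records the number $T$ of steps used.

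Next, for each unit of $T$, move the value $2h-2$ between two counters, one unit per step, and spend one step decrementing $T$. The two phases together take $T+T(2h-1)=2hT$ steps.

Finally, empty the counters holding $2h-2$ and $g+1$, one unit per step, and spend one step entering a final state. Changing phase costs no step, since every step sees the zero tests. The total is $2hT+2h+g$. ∎

## VI. A Second Dimension or a Second Layer

### A. Proof of Theorem 3(a)

The response of a one-layer decoder to $w\dashv$ is computable and depends only on the letter counts of $w$. This gives one inclusion. For the other, it suffices to take $d=2$ and simulate a counter machine whose input is the vector of letter counts.

Give counter $j$ its own rational unit vector $\nu_j$, and let $\nu_j^\perp$ be its rotation by a right angle. Choose a rational $\delta>0$ such that

$$\langle\nu_i,\nu_j+s\delta\nu_j^\perp\rangle<1\qquad\text{for }i\ne j,\ |s|\le1 .$$

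A token at $\nu_j+s\delta\nu_j^\perp$ has *charge $s$ on side $j$*. The tokens are as follows.

- The $j$th input letter has charge $1$ on side $j$.
- After $\dashv$, the decoder emits one token of charge $-1/2$ on each side.
- Each instruction adding $\pm1$ to counter $j$ has two tokens of its own on side $j$. Their charges are $\pm\frac12+\xi$ and $\pm\frac12-\xi$, with a different rational $\xi\in(0,\frac12)$ for each instruction.
- Each zero test of counter $j$ has its own token $\lambda\nu_j$, with $0<\lambda<1$, and its own pair of twins for the two outcomes.

Place the twins, $\dashv$ and $\mathsf{stop}$ at unused points of the open unit disk. Each pair of twins is placed sufficiently close together.

Take $Q=K=\mathrm{id}$. A test token for counter $j$ gives score $\lambda$ to the tokens on side $j$ and a smaller score to all others. The total charge on that side is the counter's value minus $1/2$. So the sign of $\langle\nu_j^\perp,\mathbf p\rangle$ decides the test, and Theorem 6 completes the construction. ∎

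### B. Proof of Theorem 3(b)

After the instruction $N\leftarrow\Pi N$, a single party with offset $1$ and enough primes can run any counter machine from empty counters, as in Section V. It remains to give that machine $n$.

Add a countdown $D$, initially $n$. In a *pop*, the last step of a register instruction also decrements $D$, and the next state branches on $D\ge0$ instead of its usual test. The program pops until $D=-1$, incrementing a counter after each successful pop, and never pops again. By Theorem 8, at a state that tests $D$ we have $y-x=7$, that is, $S=(t+7)/2$.

Let $e'$ be the embedding that Theorem 7 gives for this machine. Obtain the actual embedding $e$ by setting $e(a)=1$ and replacing each $\Delta_{u'}$ by the change in $D$ at $u'$. The argument of Theorem 7 shows that $e$ is injective and has the same twins. The mean of the embeddings is $\mu=(D+\pi)/t$, where $\pi$ is the potential of the last edge.

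Fix a rational $0<\beta<\eta/8$. As in Theorem 6, the first layer can output any prescribed continuous piecewise affine function of $\mu$ for each token $\sigma$. Let it output $e'(\sigma)+\zeta$. Here $\zeta=\beta\min(\mu,0)$ for tokens entering a test of $D$, and $\zeta=0$ for all others. Then $\zeta$ is nonzero at only one position, where

$$-\beta/t\le\zeta\le-3\beta/(4t).$$

Give the second head a value weight $0<w<\beta/8$, small enough that its residual $r$ stays within $\eta/4$ of $e'(\sigma)$. Then $r$ identifies $\sigma$. The single nonzero $\zeta$ is smaller in magnitude than every potential, so it changes none of the tests $S\ge\theta_ut$.

At a test of $D$,

$$r-e'(\sigma)-\frac w2=\zeta+\frac wt\Big(\frac72+\pi+\zeta\Big).$$

This is positive if $D\ge0$. If $D=-1$, it is at most $(-3\beta/4+4w)/t<0$. Every branch is thus the sign of an affine function of $r$. The second FFN selects the corresponding twin of $e$, as in Theorem 6. ∎

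## VII. Proof Explanation

### A. Where the State Is Kept

The argument for dead space in [1] places the machine state in the vector presented to the FFN, beside the current symbol. In Theorem 1, the state and all counters are instead held in the divisibility properties of a token count. The decoder reads them over many steps, by observing which rational frequencies are hit exactly.

This also explains the limit in Theorem 2. The decoder can read the base-$m$ digits of a large $n$ from the low end and compute with them freely. It cannot tell when the digits have ended.

### B. Assumptions & Limitations

Arithmetic is exact, and our constructions use rationals of $O(\log t)$ bits at context length $t$. The FFN width grows with the simulated machine, as does the vocabulary in Theorems 2 and 3. The simulations are very slow.

Theorem 1 relies on exact decoding ties. Theorem 2 gives tie-free universality with a larger vocabulary, but we do not know whether two tokens suffice without ties.

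The proof of Theorem 5 also covers deeper FFNs and untied affine output layers. We make no lower-bound claim for positional encodings, non-uniform softmax attention, or the absolute-value score used in [1].

## VIII. Discussion

### A. Dead Space and Turing Completeness

Theorem 1 shows that a spare dimension is unnecessary for universality, even with a one-bit embedding. For unencoded unary input, Theorems 2 and 3 show that every r.e. language can be recognized exactly when $d\ge2$ or there are at least two layers. In the remaining case, dead space is still needed, but it can be placed in the set of prompts.

**Corollary 10.** *Consider sets recognized in unary by one-layer decoders with $d=1$.*

*(a) Every infinite recognized set contains an infinite arithmetic progression. So the squares, the primes and the powers of two are not recognized.*

*(b) For each $\epsilon>0$, there is a decidable $C\subseteq\mathbb N$ of lower density at least $1-\epsilon$ such that every r.e. set agrees on $C$ with a recognized set.*

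*(c) No decidable $C$ of upper density $1$ has this property.*

*Proof.* Part (a) follows from Theorem 5.

For (b), take $k\ge1$ with $2^{1-k}\le\epsilon$, and put

$$C=\mathbb N\setminus\{u+j2^{u+k}:u\ge0,\ j\ge1\}.$$

At most $\sum_uX/2^{u+k}=2^{1-k}X$ integers up to $X$ are removed. For an r.e. set $A$, the union over $u\in A$ of the classes $u \bmod 2^{u+k}$ agrees with $A$ on $C$. It is recognized by Theorem 2.

For (c), take an infinite decidable $A\subseteq C$ of density zero. A recognized set agreeing with $A$ on $C$ is infinite and lies in $A\cup(\mathbb N\setminus C)$. That set has lower density zero, which contradicts (a). ∎

### B. Minimality and Causal B Machines

Applying Theorem 1 to a universal counter machine gives one fixed two-token decoder for which the appearance of the stop string is undecidable. With one token, the response would be constant. With no attention head, it would be eventually periodic. So none of the vocabulary size, dimension, depth or head count can be reduced.

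Roberts views decoders as causal B machines, an append-only variant of Wang's non-erasing machines [14]. Theorem 1 shows how little such a machine must read. Its last bit and the fraction of ones on its tape are enough.

## IX. Conclusion

In the rational hardmax model without positional encoding, a token-generating decoder is universal on encoded prompts at the smallest possible vocabulary, dimension, depth and head count. On unencoded unary prompts, one layer in one dimension recognizes exactly the residue-enumerable sets, and a second dimension or layer gives all r.e. sets. Two questions remain: whether two tokens suffice without ties, and what non-uniform softmax attention can recognize with one layer in dimension one.
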